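# How Strong Is the Strong Model for Convex Unsplittable Multicommodity Flows?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unsplittable multicommodity flows with convex piecewise linear arc costs and no hard capacities. We ask how far the linear relaxation of the strong model of Fortz, Gouveia and Joyce-Moniz can be from the convex hull of each arc. We first show that this relaxation projects onto one inequality per arc and segment, so its bound needs no more variables or constraints than the weak basic model. We then determine, for every convex cost, the worst-case ratio between the convex hull and the strong model. Two commodities on an arc already give the worst case, and the ratio is $4/3$ for a quadratic cost in the limit of fine segments. The same ratio is the exact integrality gap on networks where every path has one costly arc. Finally, for commodities with a common origin, we round the relaxation to a random routing whose expected cost is at most the linear programming bound once all breakpoints are multiplied by $3+2\sqrt2$. This extends a theorem of Skutella from linear to convex costs with the same constant. For a common origin, it also approximates the weighted $\ell_p$ norm of the loads within a factor bounded independently of $p$.

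*Keywords:* Networks, Unsplittable flows, Integer programming, Convex envelope, Integrality gap

## 1. Introduction

This paper concerns the strength of compact linear programming (LP) relaxations for single-path routing with convex costs. Such costs are the usual way to penalize congestion in traffic engineering [2]. Fortz, Gouveia and Joyce-Moniz [1] showed that the basic models of the problem can have arbitrarily poor LP bounds, and they proposed a Strong Model (SM). They proved that its relaxation is exact for one commodity, and observed very small gaps with many commodities. We ask what this relaxation computes, and how much it can miss compared with a perfect description of every arc.

We first recall the problem. We are given a directed graph $G=(V,A)$ and a set $K$ of commodities. Commodity $k$ must send its demand $\rho_k>0$ along one path from $o_k$ to $d_k$. The load $l_a$ of arc $a$ is the total demand that uses it, and we minimize $\sum_a g_a(l_a)$.

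Omitting the arc index, $g$ is continuous and equals $f^s+c^s l$ on the segment $[b^{s-1},b^s]$, for $s\in S=\{1,\dots,|S|\}$. The breakpoints satisfy $0=b^0<\dots<b^{|S|}=\infty$. The slopes are nonnegative and increasing, and the intercepts decrease from $f^1=0$. Finite capacities appear only in two remarks.

We denote by $\mathcal G$ the set of all convex nondecreasing functions on $[0,\infty)$ that vanish at $0$. For $g\in\mathcal G$ and $\kappa\ge1$, let $g^{[\kappa]}(l)=\kappa g(l/\kappa)$. This function has the slopes of $g$, with every breakpoint multiplied by $\kappa$. For the cost function of [2], it is the cost of a link with $\kappa$ times the nominal capacity.

Three lines of work are close to ours.

The first concerns relaxations. Disaggregation by segment was analysed by Croxton *et al.* [3] for splittable flows with non-convex costs. For unsplittable flows, the best description of a single arc has one variable per subset of commodities. Makarychev and Sviridenko [4] solve this exponential-size LP approximately and prove a rounding guarantee for it. Beraud-Sudreau *et al.* [5] use a relaxation of this kind within branch-and-price. The compact relaxations of [6, 7, 8] instead combine the cost of the fractional load with the stand-alone costs of the commodities. We know of no exact comparison of SM with the exponential-size LP.

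The second concerns load balancing. Im and Li [11], building on Kalaitzis *et al.* [10], apply the rounding of Shmoys and Tardos [9] to the exponential-size LP. They obtain the ratio $4/3$ for quadratic costs and also treat other powers. We use the same rounding, and large jobs placed on a background load are also the bad case in those analyses. We do not claim better ratios for powers. What we add is that the guarantee holds against a small LP, for every convex cost, and that it is the exact gap of that LP.

The third concerns flows with a common origin [12, 13, 14]; see [15] for recent work on minimum cost. For linear costs and arbitrary demands, Skutella [14] preserves the cost while exceeding the capacities by a factor of at most $3+2\sqrt2$. For the $\ell_p$ norm of the loads, the best guarantee we know is the one of [4], which grows like $p/\log p$. We use the grouping of demands from [12] and a rounding step from [14], and we obtain Skutella's constant for all convex costs at once.

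Section 2 projects SM onto the space of the basic models, a task proposed in the conclusions of [1]. Section 3 determines its distance from the convex hull. Section 4 derives integrality gaps, and Section 5 treats a common origin. Section 6 concludes.

## 2. Problem formulation

A *fractional routing* consists of a unit flow $x^k$ from $o_k$ to $d_k$ for each commodity. Fix an arc, and let $x_k$ be the fraction of commodity $k$ on it. The basic models BM1 and BM2 of [1] charge $g(\rho^Tx)$ for this arc. In BM2 this is done with a cost variable $z$ and the inequalities $z\ge f^s+c^s\rho^Tx$, $s\in S$.

The relaxation of SM has nonnegative variables $x^{ks}$ and $y^s$, subject to

$$\sum_{s}x^{ks}=x_k\quad(k\in K),\qquad \sum_s y^s\le 1, \tag{1a}$$

$$b^{s-1}y^s\le\sum_k\rho_kx^{ks}\le b^sy^s\qquad(s\in S), \tag{1b}$$

$$x^{ks}=0\qquad\text{if }\rho_k>b^s, \tag{1c}$$

$$b^{s-1}y^s\le\sum_k\min(\rho_k,b^{s-1})\,x^{ks}\qquad(s\in S). \tag{1d}$$

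The upper bound in (1b) is absent for the last segment. Let $\phi_g(x)$ be the minimum of $\sum_s\big(f^sy^s+c^s\sum_k\rho_kx^{ks}\big)$ subject to (1). The LP bound of SM is the minimum of $\sum_a\phi_{g_a}(x_a)$ over fractional routings.

We describe $\phi_g$ by a threshold $\tau$. If $\sum_kx_k\le1$, let $\tau=0$. Otherwise, let $\tau>0$ solve

$$\sum_kx_k\min(\rho_k/\tau,\,1)=1. \tag{2}$$

The left-hand side is continuous in $\tau$ and tends to $0$. It is strictly decreasing wherever it is below $\sum_k x_k$. Hence the solution exists and is unique.

Put $\omega=\sum_{k:\rho_k>\tau}x_k\le1$. The *level* of $x$ is the random variable $L$ that equals $\rho_k$ with probability $x_k$, for each $k$ with $\rho_k>\tau$, and equals $\tau$ with probability $1-\omega$. In both cases,

$$(1-\omega)\tau=\sum_{k:\rho_k\le\tau}\rho_kx_k,\qquad\text{so that}\qquad \mathbb EL=\rho^Tx. \tag{3}$$

Thus large commodities travel alone, and the others are spread evenly over the remaining probability. Distributions of a similar shape serve as lower bounds in risk aggregation [16]. Note that $L$ does not depend on $g$.

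Finally, define the convex functions

$$h^s(\rho)=\begin{cases}c^s\rho&\text{if }\rho\le b^s,\\ g(\rho)-f^s&\text{if }\rho>b^s.\end{cases}$$

**Theorem 1.** *For every $x\ge0$,*

$$\phi_g(x)=\mathbb E\,g(L)=\max_{s\in S}\Big\{f^s+\sum_kh^s(\rho_k)\,x_k\Big\}.$$

*Proof.* We first show that $\phi_g(x)$ is at least the maximum. Fix $s$ and a solution of (1), and write $l^i=\sum_k\rho_kx^{ki}$. We claim that, for every segment $i$,

$$f^iy^i+c^il^i\ \ge\ f^sy^i+\sum_kh^s(\rho_k)\,x^{ki}. \tag{4}$$

If $i\le s$, then by (1c) the right-hand side is $f^sy^i+c^sl^i$. For $i=s$ we have equality. For $i<s$, (1b) gives $l^i=\lambda y^i$ with $\lambda$ in segment $i$, and (4) follows from $g(\lambda)\ge f^s+c^s\lambda$.

If $i>s$, the function $\rho\mapsto c^i\rho-h^s(\rho)$ is concave and vanishes at $0$. It equals $f^s-f^i>0$ on segment $i$. Therefore

$$c^i\rho-h^s(\rho)\ge(f^s-f^i)\,\frac{\min(\rho,b^{i-1})}{b^{i-1}}\qquad\text{for }\rho\le b^i.$$

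Multiplying by $x^{ki}$ at $\rho=\rho_k$, summing over $k$, and using (1c) and (1d) gives (4).

We now sum (4) over $i$. Since $f^s\le0$ and $\sum_iy^i\le1$, the cost is at least $f^s+\sum_kh^s(\rho_k)x_k$.

For the converse, put

$$\lambda_k=\max(\rho_k,\tau),\qquad \eta_k=x_k\rho_k/\lambda_k.$$

Then $\sum_k\eta_k\le1$, with equality if $\tau>0$. For each $k$, choose a segment $i$ containing $\lambda_k$, set $x^{ki}=x_k$, and add $\eta_k$ to $y^i$. The contribution of each commodity satisfies (1b) and (1c). It also satisfies (1d), because $b^{i-1}\rho_k/\lambda_k\le\min(\rho_k,b^{i-1})$. This solution costs $\sum_k\eta_kg(\lambda_k)=\mathbb Eg(L)$.

Let $s$ be a segment containing $\tau$. If $\lambda_k\le b^s$, then $\lambda_k$ lies in segment $s$. Otherwise $\lambda_k=\rho_k$ and $\eta_k=x_k$. In both cases,

$$\eta_kg(\lambda_k)=f^s\eta_k+h^s(\rho_k)x_k.$$

Moreover $f^s\sum_k\eta_k=f^s$, since either $\tau>0$, or $s=1$ and $f^1=0$. So $\mathbb Eg(L)$ is one of the terms of the maximum. ∎

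We call Lifted Model (LM) the formulation obtained from BM2 by replacing its cost inequalities with

$$z_a\ge f_a^s+\sum_{k\in K}h_a^s(\rho_k)\,x_a^k,\qquad a\in A,\ s\in S_a. \tag{5}$$

By Theorem 1, LM has the same LP bound as SM. It has $|K|+1$ variables per arc, instead of $(|K|+1)|S|$. The same bound is obtained in BM1 by adding (5), with the cost of the arc in place of $z_a$.

The function $\phi_g$ is nondecreasing, so cycles can be removed from the flows. From now on we assume $x\in[0,1]^K$. At a binary point, $L$ is the constant $\rho^Tx$, so LM is a valid integer model. For one commodity, $\phi_g(x)=g(\rho_1)x_1$, which is the exactness result of [1].

If an arc has a finite last breakpoint $C$, we add $\rho^Tx\le C$ and remove the commodities with $\rho_k>C$. The proof is unchanged, as $\tau\le\rho^Tx$.

For an arbitrary $g\in\mathcal G$, we define $\phi_g(x)=\mathbb Eg(L)$. This is the limit of the SM cost as a piecewise linear approximation of $g$ is refined.

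## 3. Comparison with the convex hull

The best possible cost for a single arc is the convex envelope

$$\psi_g(x)=\min\ \mathbb E\,g\Big(\sum_{k\in T}\rho_k\Big),$$

where the minimum is over random sets $T\subseteq K$ with $\Pr(k\in T)=x_k$ for all $k$. We call Hull Model (HM) the problem of minimizing $\sum_a\psi_{g_a}(x_a)$ over fractional routings. This is the exponential-size LP of [4]. Since $\phi_g$ is convex and exact at binary points, $\phi_g\le\psi_g$.

Consider two commodities, described by $0<q<1$ and $0<t\le r$. The first has demand $(1-q)t$ and $x_1=1$. The second has demand $r$ and $x_2=q$. The distribution of $T$ is forced, and (2) gives $\tau=t$. Hence $\psi_g(x)$ and $\phi_g(x)$ are, respectively,

$$N_g(q,t,r)=q\,g\big(r+(1-q)t\big)+(1-q)\,g\big((1-q)t\big),$$

$$D_g(q,t,r)=q\,g(r)+(1-q)\,g(t).$$

We also allow $q\in\{0,1\}$ in these expressions, and then $N_g=D_g$. Let $\Theta(g)\in[1,\infty]$ be the least constant such that $N_g\le\Theta(g)D_g$ for all such triples. We show that no number of commodities gives a worse ratio.

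We use systematic sampling [17]. Sort the commodities by nonincreasing demand. Starting from $0$, give them consecutive half-open intervals of lengths $x_k$. Let $R(u)$ be the demand of the commodity whose interval contains $u$, with $R(u)=0$ beyond the last interval. Define

$$W(u)=\sum_{j\ge0}R(u+j),$$

and let $U$ be uniform on $[0,1)$. The commodities whose intervals meet $U+\mathbb Z$ form a set with marginals $x$ and load $W(U)$. Therefore

$$\psi_g(x)\le\mathbb E\,g(W(U)). \tag{6}$$

**Lemma 2.** *Let $g_1,g_2\in\mathcal G$ satisfy $N_{g_1}\le D_{g_2}$ for all triples. Then $\mathbb Eg_1(W(U))\le\mathbb Eg_2(L)$ for every $x\in[0,1]^K$. If $\tau>0$, the hypothesis is needed only for $t=\tau$ and for the values $r$ of $L$. If $\tau=0$, then $W(U)$ and $L$ have the same distribution.*

*Proof.* Put $\Lambda(u)=\max(R(u),\tau)$, so that $\Lambda(U)$ is distributed as $L$. If $\tau=0$, then $W=\Lambda$ on $[0,1)$, and the hypothesis with $q=1$ gives $g_1\le g_2$.

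Suppose that $\tau>0$, and let $\Delta=W-\Lambda$. By (3), $\Delta(U)$ has mean zero. On $[0,\omega)$ we have $\Lambda=R$ and $\Delta\ge0$. So $\Delta$ is negative only on $[\omega,1)$, where $\Lambda=\tau$. For $u\in[0,1)$ and $v\in[\omega,1)$, the monotonicity of $R$ gives

$$\Delta(u)\le\sum_{j\ge1}R(u+j)\le\sum_{j\ge0}R(v+j)=\Delta(v)+\tau. \tag{7}$$

The pair $(\Lambda(U),\Delta(U))$ has finitely many outcomes. Take an outcome $(r,\delta_+)$ with $\delta_+>0$, and an outcome $(\tau,-\delta_-)$ with $\delta_->0$. Let $\delta=\delta_++\delta_-$ and $q=\delta_-/\delta$. Then $r\ge\tau$, and $\delta\le\tau$ by (7).

Remove probability from these two outcomes in the proportion $q:(1-q)$, until one is exhausted. The removed part has mean $\Delta$ equal to zero, so we can repeat until only outcomes with $\Delta=0$ remain.

Per unit of probability, a removed part contributes $D_{g_2}(q,\tau,r)$ to $\mathbb Eg_2(L)$. Its contribution to $\mathbb Eg_1(W(U))$ is

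$$F(\delta)=q\,g_1\big(r+(1-q)\delta\big)+(1-q)\,g_1(\tau-q\delta).$$

For fixed $q$, the function $F$ is nondecreasing on $[0,\tau]$. Indeed, its right derivative is $q(1-q)$ times the difference between a slope of $g_1$ to the right of $r$ and a slope to the left of $\tau$. Thus

$$F(\delta)\le F(\tau)=N_{g_1}(q,\tau,r)\le D_{g_2}(q,\tau,r).$$

The outcomes with $\Delta=0$ are covered by the hypothesis with $q=1$. ∎

**Theorem 3.** *For every $g\in\mathcal G$, the least constant $\theta\ge1$ such that $\psi_g\le\theta\phi_g$ for all demands and all $x$ is $\Theta(g)$. The least constant is the same if only two commodities are allowed.*

*Proof.* If $\Theta(g)$ is finite, apply (6) and Lemma 2 with $g_1=g$ and $g_2=\Theta(g)g$. The two-commodity points above exclude every smaller constant. ∎

**Corollary 4.** *For $g(l)=l^2$, we have $\Theta(g)=4/3$. For every $g\in\mathcal G$, we have $\psi_{g^{[2]}}\le\phi_g\le\psi_g$, and $2$ is the least factor with this property.*

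*Proof.* For the quadratic cost we may take $t=1$. Expanding gives

$$4D_g-3N_g=q(r-3+3q)^2+(1-q)(1-3q)^2.$$

This is nonnegative, and it vanishes at $q=1/3$, $r=2$.

For general $g$, convexity gives $g^{[2]}(u+v)\le g(u)+g(v)$ and $g^{[2]}\le g$. Hence

$$N_{g^{[2]}}\le q\,g(r)+g((1-q)t)\le D_g,$$

and Lemma 2 applies. Finally, take $g(l)=(l-1)_+$ and $t=r=1$. Then $D_g=0$, whereas $N_{g^{[\kappa]}}>0$ whenever $0<q<2-\kappa$. ∎

For comparison, consider the larger of $g(\rho^Tx)$ and $\sum_kg(\rho_k)x_k$, the two terms used in [7, 8]. For a quadratic cost it can lose a factor arbitrarily close to $2$. To see this, take many tiny commodities with $x_k=1$ and total demand $1$, and one commodity of large demand $r$ with $x_k=1/r^2$.

The authors of [1] also tested the inequalities

$$x^{ks}\le y^s,\qquad k\in K,\ s\in S, \tag{8}$$

and found that they rarely help. Their worst-case effect can be stated exactly. Let $\phi'_g$ be the arc cost with (8) added to (1). Define $\Theta'(g)$ like $\Theta(g)$, but using only the triples in which $t$ and $r$ lie in a common segment.

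**Theorem 5.** *For piecewise linear $g$, the least constant $\theta\ge1$ such that $\psi_g\le\theta\phi'_g$ for all demands and all $x$ is $\Theta'(g)$.*

*Proof.* Take a solution of (1) and (8). For $y^s>0$, put $\xi^s=(x^{ks}/y^s)_{k\in K}\in[0,1]^K$. Then $x=\sum_sy^s\xi^s$, and convexity gives $\psi_g(x)\le\sum_sy^s\psi_g(\xi^s)$. The point $\xi^s$ satisfies (1) using segment $s$ alone, so

$$\sum_sy^s\phi_g(\xi^s)\le\text{the cost of the solution}.$$

It remains to show that $\psi_g(\xi^s)\le\Theta'(g)\phi_g(\xi^s)$. If the threshold $\tau$ of $\xi^s$ is zero, this follows from (6) and the last statement of Lemma 2. Otherwise, (1d) and (2) give $\tau\ge b^{s-1}$, and (1b) gives $\tau\le\rho^T\xi^s\le b^s$. By (1c), every value of the level then lies in segment $s$, and Lemma 2 applies.

Conversely, let $t$ and $r$ lie in segment $s$. The two-commodity point satisfies (1) and (8) with $y^s=1$. In particular, (1d) holds because $\min((1-q)t,b^{s-1})+qb^{s-1}\ge b^{s-1}$. Its cost is $D_g$, since $g$ is linear on the segment. ∎

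As an example, take the cost function of [2] used in the experiments of [1], with nominal capacity $1$. Its slopes are $1,3,10,70,500,5000$, and its finite positive breakpoints are $\frac13,\frac23,\frac9{10},1,\frac{11}{10}$. For $q=\frac14$, $t=\frac23$ and $r=\frac9{10}$,

$$N_g=\tfrac14\cdot\tfrac{4682}{3}+\tfrac34\cdot\tfrac56,\qquad D_g=\tfrac{23}{12}.$$

The ratio exceeds $203$, and $t$ and $r$ share a segment. So for this cost SM can be more than 200 times weaker than HM on an arc, with or without (8). The small gaps observed in [1] depend on the instances as well as on the cost function.

## 4. Integrality gaps

Call an arc *costly* if its cost function is not identically zero. In an *assignment network*, every path from $o_k$ to $d_k$ contains exactly one costly arc, for every $k$. Parallel arcs are one example. Load balancing with restricted assignments is another.

**Theorem 6.** *In an assignment network, a fractional routing $x$ can be rounded in polynomial time to a random routing with $\mathbb Eg(l_a)\le\Theta(g)\phi_g(x_a)$, for every costly arc $a$ and every $g\in\mathcal G$ with $\Theta(g)<\infty$.*

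*If all costly arcs have cost $g$, the worst-case integrality gap of SM over assignment networks is exactly $\Theta(g)$. So is the worst-case ratio of the HM bound to the SM bound over all networks.*

*Proof.* We apply the rounding of [9]. For each costly arc $a$, form the intervals of Section 3, and call $[j,j+1)$ the $j$th slot of $a$. Assign each commodity to each slot to the extent that its interval overlaps the slot.

Each commodity is assigned a total of one, and each slot receives at most one. This fractional bipartite matching is therefore a convex combination of matchings that cover all commodities. Draw one of them, and route each commodity through the arc that owns its slot.

The demand in slot $j$ is distributed as $R(U+j)$. Among random variables with given marginals, the expectation of a convex function of their sum is largest when all are nonincreasing functions of one uniform variable [18]. Hence $\mathbb Eg(l_a)\le\mathbb Eg(W(U))$, and Lemma 2 gives the first claim. Together with Theorem 3, this proves both upper bounds.

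For the lower bounds, by continuity it suffices to consider triples with rational $q=i/n$. Take costly arcs $(o,v_1),\dots,(o,v_n)$ and free arcs $(v_j,d)$. Send one commodity of demand $e=(1-q)t$ from $o$ to each $v_j$. Send $i$ commodities of demand $r$ from $o$ to $d$.

Spreading the latter evenly shows that the SM bound is at most $nD_g$. On the other hand, for every integer $\nu\ge0$,

$$g(e+\nu r)\ge g(e)+\nu\,\big(g(e+r)-g(e)\big).$$

The right-hand side is linear in $\nu$, so we may take expectations and sum over the arcs. The HM bound, and hence the optimum, is at least $nN_g$. ∎

The first claim of Theorem 6 also holds, with the same proof, when the demand of a commodity depends on the costly arc, as on unrelated machines.

For arbitrary networks, let $P$ be a Poisson variable of mean $1$. Let $A(g)$ be the least constant such that $\mathbb Eg(tP)\le A(g)g(t)$ for all $t>0$. Makarychev and Sviridenko round HM with the factor $A(g)$, using the following inequality [4, Theorem 5.3]. Let $Y_k$ be nonnegative random variables with arbitrary dependence, and let $X_k$ be independent variables with the same marginals. Then, for convex $g$ and for $P$ independent of the $Y_k$,

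$$\mathbb Eg\Big(\sum_kX_k\Big)\le\mathbb Eg\Big(P\sum_kY_k\Big). \tag{9}$$

Theorem 1 shows that their guarantee already holds against LM.

**Corollary 7.** *In any network, choose the paths independently from path decompositions of a fractional routing $x$. Then $\mathbb Eg(l_a)\le A(g)\phi_g(x_a)$ for every arc $a$ and every $g\in\mathcal G$ with $A(g)<\infty$.*

*Proof.* Commodity $k$ adds $\rho_k$ to the arc with probability $x_k$. By convexity, the expected cost does not decrease if it instead adds $\lambda_k$ with probability $\eta_k$, in the notation of the proof of Theorem 1. Call these independent variables $X_k$.

Since $\sum_k\eta_k\le1$, there are variables $Y_k$ with the same marginals, of which at most one is nonzero. Their sum is distributed as $L$. By (9), the expected cost is at most $\mathbb Eg(PL)\le A(g)\mathbb Eg(L)$. ∎

## 5. Single-origin case

We now suppose that all commodities have the same origin. A common destination is handled by reversing the arcs.

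The factor $A(g)$ is infinite for $g(l)=(l-1)_+$, and it is large for steep costs. We show that, for one origin, a fixed dilation of the breakpoints removes the gap for all costs. The basic models have no such property, since they can spread a single commodity over arbitrarily many parallel arcs.

The next lemma is the rounding step of Skutella [14], combined with the decomposition method of Carr and Vempala [19]. We include its proof.

**Lemma 8.** *Let $\mu$ be a flow that meets the demands of a set of commodities with a common origin, and let $\sigma$ be their smallest demand. In polynomial time, we can construct a random routing of these commodities that always uses at most $\lceil\mu_a/\sigma\rceil$ paths on each arc $a$, and that satisfies $\mathbb El_a\le\mu_a$.*

*Proof.* We may assume that $\mu$ is acyclic. Call a routing *admissible* if it satisfies the bounds on the number of paths. Given prices $\pi\ge0$ on the arcs, we first find an admissible routing with $\pi^Tl\le\pi^T\mu$.

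For each commodity $k$ in turn, remove $\rho_k-\sigma$ units of flow bound for $d_k$. Always remove flow along a most expensive path to $d_k$ in the current support. Each step empties an arc or finishes a commodity. Let $\bar\mu$ be the remaining flow.

The flow $\bar\mu/\sigma$ meets unit demands. By flow integrality, there are paths $P_k$, with at most $\lceil\bar\mu_a/\sigma\rceil$ on each arc, such that $\sigma\sum_k\pi(P_k)\le\pi^T\bar\mu$. Each $P_k$ lies in the support of $\bar\mu$, so it is no more expensive than any path removed for $k$. Therefore

$$\sum_k\rho_k\pi(P_k)\le\pi^T\bar\mu+\pi^T(\mu-\bar\mu)=\pi^T\mu.$$

Now consider the system $\pi\ge0$, $\pi^Tl\ge\pi^T\mu+1$, with one inequality for each admissible routing. The procedure above finds a violated inequality for every $\pi\ge0$. The ellipsoid method thus produces polynomially many routings for which the system is already infeasible. By Farkas' lemma, a convex combination of their load vectors is at most $\mu$, and it can be found by linear programming. ∎

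**Theorem 9.** *Suppose that all commodities have the same origin, and let $\gamma=3+2\sqrt2$. Every fractional routing $x$ can be rounded in polynomial time to a random routing such that*

$$\mathbb E\,g^{[\gamma]}(l_a)\le\phi_g(x_a)\qquad\text{for all }a\in A\text{ and all }g\in\mathcal G.$$

*The rounding does not depend on the costs. In particular, the optimum for the costs $g_a^{[\gamma]}$ is at most the LP bound of SM for the costs $g_a$.*

*Proof.* Let $\beta=1+1/\sqrt2$. We use the relations

$$\gamma=\beta+\frac{\beta^2}{\beta-1}=2\beta^2,\qquad \frac{\beta^2}{\beta-1}\ge4.$$

For $j\in\mathbb Z$, put $\sigma_j=\beta^j$ and $K_j=\{k:\sigma_j\le\rho_k<\beta\sigma_j\}$. Apply Lemma 8 independently to each nonempty class $K_j$, with the flow $\sum_{k\in K_j}\rho_kx^k$.

Fix an arc, and let $\mu_j=\sum_{k\in K_j}\rho_kx_k$. The load of class $j$ has mean at most $\mu_j$. It never exceeds

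$$M_j=\beta(\mu_j+\sigma_j).$$

Let $Z_j$ be independent variables that equal $M_j$ with probability $\mu_j/M_j$, and $0$ otherwise. Replacing the load of class $j$ by $Z_j$ does not decrease the expectation of a convex nondecreasing function of the total load. So it suffices to treat $Z=\sum_jZ_j$, for which $\mathbb EZ=\mathbb EL$.

Every $g\in\mathcal G$ is a nonnegative mixture of the functions $(l-h)_+$ with $h\ge0$. We therefore need $\mathbb E(Z-\gamma h)_+\le\mathbb E(L-h)_+$, which is equivalent to

$$\mathbb E\min(Z,\gamma h)\ge\mathbb E\min(L,h). \tag{10}$$

On $[0,\tau]$, the right-hand side equals $h$, and the left-hand side is concave and vanishes at $0$. Hence it suffices to prove (10) for positive $h\ge\tau$. Rescale all loads, including the $\sigma_j$, so that $h=1$. Put

$$m_j=\sum_{k\in K_j}x_k\min(\rho_k,1).$$

By (3), the right-hand side of (10) is $\sum_jm_j$, and this is at most $1$. Moreover,

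$$m_j\le\mu_j,\qquad m_j\sigma_j\le\mu_j. \tag{11}$$

Classes with $\mu_j=0$ contribute nothing and are skipped below.

*Small classes.* Call class $j$ small if $\sigma_j\le1$. Let $m$ be the sum of $m_j$ over the small classes. Let $\sigma\in(1,\beta]$ be the least value $\sigma_j$ that exceeds $1$. Define

$$Y=\sum_{j\text{ small}}\frac{m_j}{\mu_j}Z_j.$$

Then $\mathbb EY=m$. By (11), each term is at most $Z_j$ and at most $\beta(m_j+\sigma_j)$. Summing the geometric series gives

$$Y\le B_0:=\beta m+\frac{\beta\sigma}{\beta-1}\le\gamma.$$

Since $\sigma>m$, we also have $B_0\ge m\beta^2/(\beta-1)\ge4\,\mathbb EY$.

*Large classes.* Process the other classes in increasing order, each time replacing $Y$ by $\min(Y+Z_j,\gamma)$. Throughout, $Y\le\min(Z,\gamma)$. So (10) holds as soon as $\mathbb EY\ge1$. We show that, as long as $\mathbb EY<1$, class $j$ increases $\mathbb EY$ by at least $m_j$. This will prove (10).

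By independence, the increase is

$$\frac{\mu_j}{M_j}\,\mathbb E\min(M_j,\gamma-Y).$$

Put $H=\beta(m_j+1)$, so that $\beta\le H\le2\beta$ and $\beta H\le\gamma$. From (11),

$$m_jM_j/\mu_j\le H,\qquad M_j\ge\sigma_jH.$$

It therefore suffices to show that $\mathbb E\min(M_j,\gamma-Y)\ge H$.

Let $B=B_0$ if $\sigma_j=\sigma$, and $B=\gamma$ otherwise. In both cases $0\le Y\le B$ and $\mathbb EY\le B/4$. The function $y\mapsto\min(M_j,\gamma-y)$ is concave and nonincreasing, so

$$\mathbb E\min(M_j,\gamma-Y)\ge\tfrac34\min(M_j,\gamma)+\tfrac14\min(M_j,\gamma-B). \tag{12}$$

If $\sigma_j>\sigma$, then $\sigma_j>\beta$. The first term of (12) is then at least $\frac34\beta H\ge H$, and the second is zero.

If $\sigma_j=\sigma$, then

$$\min(M_j,\gamma)\ge\sigma H\ge H+\beta(\sigma-1).$$

Using $m\le1-m_j$, we also get

$$\gamma-B_0\ge\beta m_j+\frac{\beta(\beta-\sigma)}{\beta-1}=H-\sqrt2\,\beta(\sigma-1).$$

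As $M_j\ge H$, the right-hand side of (12) is at least $H+\frac14(3-\sqrt2)\beta(\sigma-1)\ge H$. ∎

Suppose that an arc has a finite capacity $C$, imposed on $x$ as in Section 2. Then $L\le C$, and the choice $g(l)=(l-C)_+$ shows that $l_a\le\gamma C$ with probability one. Linear functions $g$ show that expected loads do not increase. These two cases together give the bound of [14].

No factor below $2$ can replace $\gamma$. The network in the proof of Theorem 6 has one origin. With $g(l)=(l-1)_+$, $t=r=1$ and $q=1/n$, its SM bound is zero, while every routing puts a load of $2-1/n$ on some costly arc.

**Corollary 10.** *Fix an integer $p\ge1$ and a rational $\varepsilon>0$. For commodities with a common origin and arc weights $w_a\ge0$, a randomized polynomial-time algorithm minimizes $\big(\sum_aw_al_a^p\big)^{1/p}$ within the factor $(1+\varepsilon)\gamma^{1-1/p}$ in expectation.*

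*Proof.* Let $\rho_{\min}$ be the smallest demand. Let $\hat g$ interpolate $l^p$ at $0$ and at the points $\rho_{\min}(1+\varepsilon)^i$, $i\ge0$, up to the first one beyond $\sum_k\rho_k$. Extend $\hat g$ linearly after that point. On $\{0\}\cup[\rho_{\min},\sum_k\rho_k]$ we have

$$l^p\le\hat g(l)\le(1+\varepsilon)^pl^p.$$

This set contains the loads of all routings and the values of all levels.

Solve LM for the costs $w_a\hat g$, and round the solution by Theorem 9. Let $L_a$ be its level on arc $a$, and let $\mathrm{OPT}$ be the optimal norm. For $g(l)=l^p$ we have $g^{[\gamma]}=\gamma^{1-p}g$, so

$$\mathbb E\sum_aw_al_a^p\le\gamma^{p-1}\sum_aw_a\,\mathbb E\hat g(L_a)\le\gamma^{p-1}(1+\varepsilon)^p\,\mathrm{OPT}^p.$$

Jensen's inequality completes the proof. ∎

The factor $\gamma^{1-1/p}$ is below $5.83$ for every $p$. It improves on the factor $(\mathbb EP^p)^{1/p}$ of [4] for large $p$. For small $p$, such as $2$ or $3$, Corollary 7 is better.

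## 6. Summary and conclusions

For convex costs, the relaxation of SM charges each arc the expected cost of a level that does not depend on the cost function. Its bound is therefore obtained from BM2 by changing coefficients, with no disaggregated variables. Its worst-case distance from the convex hull is $\Theta(g)$, which is determined by two commodities. The inequalities (8) only restrict that worst case to a single segment.

The same level controls three roundings. They give the exact gap $\Theta(g)$ on assignment networks, the upper bound $A(g)$ on arbitrary networks, and a dilation by $3+2\sqrt2$ for a common origin.

We have not shown that the last constant is optimal: our results only place the best factor between $2$ and $3+2\sqrt2$. We have also run no computational experiments. The large LPs of SM were the obstacle reported in [1], so it would be useful to test LM on the same instances. The two-commodity points of Section 3 suggest where to look for further valid inequalities.

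## References

[1] B. Fortz, L. Gouveia, M. Joyce-Moniz, Models for the piecewise linear unsplittable multicommodity flow problems, European Journal of Operational Research 261 (1) (2017) 30–42.

[2] B. Fortz, M. Thorup, Increasing internet capacity using local search, Computational Optimization and Applications 29 (1) (2004) 13–48.

[3] K. L. Croxton, B. Gendron, T. L. Magnanti, Variable disaggregation in network flow problems with piecewise linear costs, Operations Research 55 (1) (2007) 146–157.

[4] K. Makarychev, M. Sviridenko, Solving optimization problems with diseconomies of scale via decoupling, Journal of the ACM 65 (6) (2018). Theorem numbers refer to arXiv:1404.3248.

[5] G. Beraud-Sudreau, L. Létocart, Y. Magnouche, S. Martin, On the multi-commodity flow with convex objective function: column-generation approaches, arXiv:2603.08714 (2026).

[6] M. Andrews, A. Fernández Anta, L. Zhang, W. Zhao, Routing for power minimization in the speed scaling model, IEEE/ACM Transactions on Networking 20 (1) (2012) 285–294.

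[7] Y. Azar, A. Epstein, Convex programming for scheduling unrelated parallel machines, in: Proceedings of STOC, 2005.

[8] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, A. Srinivasan, A unified approach to scheduling on unrelated parallel machines, Journal of the ACM 56 (5) (2009).

[9] D. B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Mathematical Programming 62 (1993) 461–474.

[10] C. Kalaitzis, O. Svensson, J. Tarnawski, Unrelated machine scheduling of jobs with uniform Smith ratios, in: Proceedings of SODA, 2017.

[11] S. Im, S. Li, Improved approximations for unrelated machine scheduling, in: Proceedings of SODA, 2023.

[12] S. G. Kolliopoulos, C. Stein, Approximation algorithms for single-source unsplittable flow, SIAM Journal on Computing 31 (3) (2002) 919–946.

[13] Y. Dinitz, N. Garg, M. X. Goemans, On the single-source unsplittable flow problem, Combinatorica 19 (1) (1999) 17–41.

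[14] M. Skutella, Approximating the single source unsplittable min-cost flow problem, Mathematical Programming 91 (3) (2002) 493–514.

[15] Single-source minimum-cost unsplittable flow in general directed graphs, arXiv:2612.31717 (2026).

[16] C. Bernard, X. Jiang, R. Wang, Risk aggregation with dependence uncertainty, Insurance: Mathematics and Economics 54 (2014) 93–108.

[17] W. G. Madow, On the theory of systematic sampling, II, Annals of Mathematical Statistics 20 (3) (1949) 333–354.

[18] I. Meilijson, A. Nádas, Convex majorization with an application to the length of critical paths, Journal of Applied Probability 16 (3) (1979) 671–677.

[19] R. Carr, S. Vempala, Randomized metarounding, Random Structures & Algorithms 20 (3) (2002) 343–352.
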